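# The Sharp Threshold for Selecting Predictors and Responses by Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous selection of the relevant predictors and responses in a normal multivariate regression is studied. Both dimensions may far exceed the sample size. The covariance matrices are unknown, the number of canonical pairs is arbitrary, and the canonical correlations need not be separated from zero or from each other. We determine the region of signal strengths in which selection consistency is possible, including its exact constants. Inside the region, a tournament of weighted Wilks statistics finds both true models with probability tending to one. Outside it, the worst-case error probability of every method tends to one. The boundary can couple the predictor signal with the response signal, so the problem does not split into two one-sided problems.

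*Keywords:* Canonical Correlation Analysis; Multivariate Regression; Response Selection; Selection Consistency; Sharp Threshold

## 1. INTRODUCTION

In many regressions both the number $p$ of predictors and the number $q$ of responses exceed the sample size $n$, while only a few variables of each kind carry the dependence. An, Guo and Wang [1] showed that the two relevant sets are the supports of the canonical loadings, and that an adaptive LASSO finds both. Their main result for growing dimensions, Theorem 5, assumes $(p+q)^{2+c}/n\to0$ for some $c>0$, identity covariances within each set, and a fixed number of separated canonical correlations. They left the case $p,q\gg n$ open.

Several later results address this problem. Write $L=\log(pq)$, and let $s$ and $t$ bound the numbers of relevant predictors and responses. Information criteria for dimensions below $n$ were studied in [10], and optimal estimation of sparse loadings in [7]. Laha and Mukherjee [9] obtained exact support recovery under bounded spectra, with canonical correlations bounded away from zero and from each other. They need loadings of order $\sqrt{L/n}$ times a factor that grows with the number of nonzero entries per column of the precision matrices. This matches their lower bound in order when that number is bounded. Wu et al. [14] obtained exact recovery under an incoherence condition, with $n\gtrsim(s+t)stL$ and squared signals of order $stL/n$. To our knowledge, no sharp threshold was known.

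We give such a threshold. It requires no eigengap, no lower bound on the canonical correlations, no restriction on rank, no incoherence and no sparse precision matrix. The critical squared signals have orders $(L+\sqrt{tL})/n$ for predictors and $(L+\sqrt{sL})/n$ for responses, and Theorems 1 and 2 identify the exact boundary. Two further theorems treat very sparse models with arbitrary covariances, and the strongly correlated setting of [9]. Unlike the methods of [1, 14], our procedures use exhaustive search. The improvement is statistical, not computational.

The closest sharp result is that of Butucea, Ingster and Suslina [2]. They locate a submatrix whose entries all have large positive means in independent noise of known variance, and their threshold already has a row term, a column term and a block term. Here the signs and the allocation of the signal are arbitrary, and the covariance is unknown. One-sided group selection in a sequence model is treated in [3]. Pairwise tournaments that partial out shared variables appear in [8], and information densities are used for support recovery in [12]. We also use the extended BIC of [4] and the Maurey–Pisier rotation argument [11].

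Section 2 presents the method and the theorems. Section 3 evaluates the threshold in examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE WEIGHTED WILKS METHODOLOGY

### 2.1. The Two True Models

Let $Z_i=(X_i^\top,Y_i^\top)^\top\in\mathbb R^{p+q}$, $1\le i\le n$, be independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Thus $Y_i=B_0^\top X_i+\mathcal E_i$, where $\mathcal E_i\sim N(0,\Sigma_e)$ is independent of $X_i$.

As in [1], the predictor true model $\mathcal M_T$ indexes the nonzero rows of $B_0$. The response true model $\mathcal N_T$ is the smallest set given which the other responses are independent of $X$. Equivalently, these sets index the nonzero rows and columns of the off-diagonal block of $\Sigma^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_{K_0}>0$ be the nonzero canonical correlations, with loadings $\mu_k\in\mathbb R^p$ and $\nu_k\in\mathbb R^q$.

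### 2.2. Signal Strength

Give predictors and responses distinct labels, and let $X$ and $Y$ also denote the two full label sets. Complements are taken within these sets. For disjoint label sets define

$$F(A;B\mid C)=\log\frac{\det\Sigma_{A\cup C}\,\det\Sigma_{B\cup C}}{\det\Sigma_{A\cup B\cup C}\,\det\Sigma_C}=-\sum_j\log(1-\rho_j^2),\tag{1}$$

where the $\rho_j$ are the partial canonical correlations of $A$ and $B$ given $C$. This is twice the conditional mutual information. Deleting predictors $K$ or responses $H$ loses the information

$$\Delta_x(K)=F(K;Y\mid K^c),\qquad \Delta_y(H)=F(H;X\mid H^c).$$

With $\min\emptyset=\infty$, the two signal strengths are

$$\delta_x=\min_{\emptyset\ne K\subset\mathcal M_T}\frac{\Delta_x(K)}{|K|},\qquad \delta_y=\min_{\emptyset\ne H\subset\mathcal N_T}\frac{\Delta_y(H)}{|H|}.$$

Let $\kappa(\Sigma)$ be the smallest $\kappa\ge1$ such that

$$\operatorname{cov}(X_{\mathcal M_T})\preceq\kappa\operatorname{cov}(X_{\mathcal M_T}\mid X_{\mathcal M_T^c}),\qquad \operatorname{cov}(Y_{\mathcal N_T})\preceq\kappa\operatorname{cov}(Y_{\mathcal N_T}\mid Y_{\mathcal N_T^c}).$$

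It is at most the larger of the condition numbers of $\Sigma_{xx}$ and $\Sigma_{yy}$. To relate these quantities to the usual conditions on loadings, put

$$\gamma_x=\lambda_{\min}(\Sigma_{xx})\min_{j\in\mathcal M_T}\sum_k\lambda_k^2\mu_{kj}^2,$$

and define $\gamma_y$ likewise.

**Proposition 1.** *We have $\delta_x\ge\gamma_x$. If $K\subset\mathcal M_T$ and $I=\mathcal M_T\setminus K$, then $F(I^c;Y\mid I)\le\kappa(\Sigma)\Delta_x(K)$. The same statements hold for the responses.*

See Appendix A for the proof. Given $s,t$ and $\kappa\ge1$, our parameter space is

$$\Theta(a,b)=\{\Sigma:\ |\mathcal M_T|\le s,\ |\mathcal N_T|\le t,\ \kappa(\Sigma)\le\kappa,\ n\delta_x\ge a,\ n\delta_y\ge b\}.$$

### 2.3. A Tournament Formulation

Let $g(x)=-x-\log(1-x)$. The *selection region* $\mathcal R$ consists of the positive pairs $(a,b)$ that satisfy both of the following requirements.

**(R1)** $a\ge2\sqrt t\,(\sqrt{\log p}+\sqrt{\log s})$ and $b\ge2\sqrt s\,(\sqrt{\log q}+\sqrt{\log t})$.

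**(R2)** There are $\alpha,\beta>0$ with $\alpha+\beta<1$ such that

$$\begin{aligned}
\alpha a&\ge t\,g(\alpha)+2\log(p/s),\\
\beta b&\ge s\,g(\beta)+2\log(q/t),\\
\alpha sa+\beta tb&\ge st\,g(\alpha+\beta)+2s\log(p/s)+2t\log(q/t).
\end{aligned}$$

Let $\mathbb Z_A$ be the data matrix of the variables in $A$. Replacing each $\log\det\Sigma_A$ in (1) by

$$\log\det(\mathbb Z_A^\top\mathbb Z_A)-\sum_{j=1}^{|A|}E\log\chi^2_{n-j+1}$$

gives an unbiased estimator $\widetilde F$ of $F$. Up to a known constant, it is minus the logarithm of Wilks' statistic.

A *candidate* is a pair $(S,T)$ of predictor and response sets with $|S|\le s$ and $|T|\le t$. Two candidates have distance $w=|S\triangle S'|+|T\triangle T'|$. Call them *close* if

$$\min(s,t)\log(st)>L^2\quad\text{and}\quad w<\max(s,t)/L.$$

Fix $(a,b)\in\mathcal R$ and $\epsilon>0$. Each comparison uses two weights and a penalty.

- For a close pair, $\alpha=2\sqrt{(\log p)/t}$, $\beta=2\sqrt{(\log q)/s}$ and $\pi(k,l)=4(1+\epsilon)(k\log p+l\log q)$.
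- For any other pair, $(\alpha,\beta)$ is a fixed solution of (R2) and $\pi(k,l)=(1+\epsilon)(\alpha ka+\beta lb)$.

With $I=S\cap S'$ and $J=T\cap T'$, the score of $(S,T)$ in this comparison is

$$G(S,T)=n\alpha\widetilde F(S\setminus I;T\mid I)+n\beta\widetilde F(T\setminus J;S\mid J)-\pi(|S\setminus I|,|T\setminus J|).$$

The strictly larger score wins. Let $(\widehat{\mathcal M},\widehat{\mathcal N})$ be the candidate that beats all the others, or the empty pair if there is none.

### 2.4. Sharp Selection Consistency

All of $p,q,s,t,\kappa,a,b$ may depend on $n$. We assume the following.

**(A1)** $\min\{\log(p/s),\log(q/t)\}\ge cL$ for a constant $c>0$.

**(A2)** $s,t\ge2$ and $\log(st)=o(\min(s,t))$.

**(A3)** $\kappa(s+t)L=o(n)$.

Condition (A1) allows polynomial sparsity. Condition (A2) concerns only the upper bounds $s$ and $t$, so the true models may stay small. Condition (A3) allows diverging condition numbers.

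**Theorem 1.** *Assume (A1)–(A3), fix $\epsilon\in(0,1)$, and let $(a,b)\in\mathcal R$ for every $n$. Then the tournament satisfies*

$$\sup_{\Sigma\in\Theta((1+2\epsilon)a,\,(1+2\epsilon)b)}P\{(\widehat{\mathcal M},\widehat{\mathcal N})\ne(\mathcal M_T,\mathcal N_T)\}\to0.$$

Appendix B contains the proof. The next theorem shows that the region cannot be enlarged.

**Theorem 2.** *Assume (A1)–(A3), fix $\epsilon\in(0,1)$, and let $a,b>0$ with $(a,b)\notin\mathcal R$ for every $n$. Then, with the infimum over all selectors,*

$$\inf_{\widetilde{\mathcal M},\widetilde{\mathcal N}}\ \sup_{\Sigma\in\Theta((1-\epsilon)a,\,(1-\epsilon)b)}P\{(\widetilde{\mathcal M},\widetilde{\mathcal N})\ne(\mathcal M_T,\mathcal N_T)\}\to1.$$

The proof, in Appendix C, uses only matrices with $\kappa(\Sigma)=1$. Thus, at given $(\delta_x,\delta_y)$, correlation between relevant and irrelevant variables costs nothing to first order.

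### 2.5. Two Special Situations

For very sparse models, a BIC-type criterion reaches the boundary without knowledge of $(a,b)$ and without any bound on $\kappa(\Sigma)$. Let $\widehat F$ be (1) evaluated at the sample covariance matrix.

**Theorem 3.** *Suppose $\log p\asymp\log q$, $s,t\ge1$ and $s+t=o(\min(n,L))$. Fix $\epsilon\in(0,1)$. The candidate maximizing*

$$n\widehat F(S;T)-2(1+\epsilon)(|S|\log p+|T|\log q)$$

*equals $(\mathcal M_T,\mathcal N_T)$ with probability tending to one, uniformly over all positive definite $\Sigma$ with $|\mathcal M_T|\le s$, $|\mathcal N_T|\le t$ and*

$$\frac{2\log p}{n\delta_x}+\frac{2\log q}{n\delta_y}\le\frac1{1+2\epsilon}.$$

This is proved in Appendix D. When all nonzero canonical correlations are large, the rank replaces $s$ and $t$ in the rates.

**Theorem 4.** *Assume (A3) and $\min(p,q)\to\infty$. Consider the $\Sigma\in\Theta(0,0)$ with $1\le K_0\le r$ and $\lambda_{K_0}\ge\lambda_*$, where $\lambda_*>0$ is fixed. There are an absolute constant $c_1$ and a selector that is uniformly consistent for both models whenever $n\min(\gamma_x,\gamma_y)\ge c_1(L+\sqrt{rL})$.*

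See Appendix E for the proof. For normal data with bounded spectra and $r\lesssim L$, this attains the loading rate $\sqrt{L/n}$ of [9] without eigengaps or sparse precision matrices.

## 3. EXAMPLES

**Example 1 (orders).** For a large absolute constant $c_2$, the pair $a=c_2(L+\sqrt{tL})$, $b=c_2(L+\sqrt{sL})$ lies in $\mathcal R$. To see this, take $\alpha=\frac14\min(1,\sqrt{L/t})$ and $\beta=\frac14\min(1,\sqrt{L/s})$, and use $g(x)\le x^2$ on $[0,1/2]$. Under bounded spectra, the requirement of [14] on the same scale is $stL$.

In the setting of [1, Theorem 5], put $d=p+q$ and $s=t=d$. Append independent noise variables until each set has $d^2$ members. Theorem 1 then gives consistency when $d\log d=o(n)$ and $n\min(\gamma_x,\gamma_y)$ exceeds a multiple of $\sqrt{d\log d}$. With $\lambda_{K_0}$ bounded below, the conditions of [1] force $d^2=o(n)$ and $n\gamma_x\gg d\sqrt n$.

**Example 2 (very sparse models).** If $s+t=o(L)$, then (R1) and the terms in $g$ are negligible as long as $\alpha+\beta$ stays away from one. The boundary is asymptotically

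$$\frac{2\log p}{a}+\frac{2\log q}{b}=1.$$

A stronger response signal therefore lowers the predictor signal that is needed. Under (A1)–(A3), Theorem 2 shows that the constant in Theorem 3 is optimal.

**Example 3 (the symmetric case).** Let $p=q$, $s=t$ and $a=b$. By convexity we may take $\alpha=\beta$. The third inequality of (R2) then implies the other two, and optimizing it gives

$$a-s\log(1+a/s)\ge4\log(p/s).$$

Together with (R1), this yields the critical value

$$a^*\sim\begin{cases}4\log p,& s=o(\log p),\\ \sqrt{8s\log p},&\log p\ll s=p^{o(1)},\\ \max\{\sqrt{8(1-\vartheta)},\,2(1+\sqrt\vartheta)\}\sqrt{s\log p},& s=p^{\vartheta},\ 0<\vartheta<1.\end{cases}$$

The last maximum changes branch at $\vartheta=1/9$, the same exponent as in the positive-mean problem of [2].

## 4. CONCLUSIONS

Under (A1)–(A3), the region $\mathcal R$ gives the exact first-order condition for selecting predictors and responses together in the normal model. The general tournament is tuned by lower bounds on the signals, and all our methods use upper bounds on the model sizes. Full adaptation remains open, as does the part of $\mathcal R$ attainable in polynomial time. The computational barriers in [7, 9] suggest that this part is smaller.

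## APPENDIX

Write $M=\mathcal M_T$ and $N=\mathcal N_T$. Let $\Sigma_{A|C}$ denote a conditional covariance, and $P_C$ the projection onto the columns of $\mathbb Z_C$. Let $E_{A|C}$ be the $n\times|A|$ matrix of population residuals of $A$ on $C$, standardized to have identity covariance. The operator, Frobenius and $L^m$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_m$. With $\mathsf p$ denoting true densities, put

$$\iota(A;B\mid C)=2\sum_{i=1}^n\log\frac{\mathsf p(Z_{iA}\mid Z_{iB},Z_{iC})}{\mathsf p(Z_{iA}\mid Z_{iC})},\qquad W=n\widetilde F-\iota.$$

Each of $F,\widetilde F,\iota,W$ is symmetric in $A,B$ and obeys the chain rule. Also $E\iota=nF$ and $EW=0$.

### Appendix A. Proof of Proposition 1

Let $B_K$ collect the rows $K$ of $B_0$. Since $-\log(1-x)\ge x$ and $\Sigma_{Y|K^c}\preceq\Sigma_{yy}$,

$$\Delta_x(K)\ge\operatorname{tr}(\Sigma_{Y|K^c}^{-1}B_K^\top\Sigma_{K|K^c}B_K)\ge\lambda_{\min}(\Sigma_{xx})\operatorname{tr}(B_K\Sigma_{yy}^{-1}B_K^\top).\tag{2}$$

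Let $\mathbb U,\mathbb V$ be the loading matrices and $\mathbb D=\operatorname{diag}(\lambda_k)$. Then $B_0=\mathbb U\mathbb D\mathbb V^\top\Sigma_{yy}$, so $B_0\Sigma_{yy}^{-1}B_0^\top=\mathbb U\mathbb D^2\mathbb U^\top$. This proves the first claim.

Next,

$$F(I^c;Y\mid I)=\log\det(\mathrm{Id}+\Sigma_e^{-1/2}B_K^\top\Sigma_{K|I}B_K\Sigma_e^{-1/2}),$$

and $\Delta_x(K)$ is the same expression with $\Sigma_{K|K^c}$. Monotonicity of Schur complements gives $\Sigma_{K|I}\preceq\kappa(\Sigma)\Sigma_{K|K^c}$. Now use $\log(1+\kappa x)\le\kappa\log(1+x)$. For the responses, regress $X$ on $Y$. ∎

### Appendix B. Proof of Theorem 1

Two lemmas are needed.

**Lemma 1.** *Let $A,B,C$ be disjoint with total size at most $d$, and let $D\supset B\cup C$ be disjoint from $A$. Put*

$$\chi_D(A;B\mid C)=\|(P_{B\cup C}-P_C)E_{A|D}\|_F^2-|A||B|.$$

*If $m\ge2$ and $(d+m)/n$ is below a small absolute constant, then*

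$$\|W(A;B\mid C)-\chi_D(A;B\mid C)\|_m\lesssim\sqrt{\frac{m(d+m)}n}\Big\{\sqrt{nF(A;D\setminus C\mid C)}+\sqrt{|A||B|}+\sqrt m\Big\}.$$

*Proof.* Define $\phi_C(E)=\|E\|_F^2-n\log\det\{E^\top(\mathrm{Id}-P_C)E/n\}$. This is invariant under right multiplication of $E$ by orthogonal matrices. The normal density formula gives

$$n\widehat F(A;B\mid C)-\iota(A;B\mid C)=\phi_{B\cup C}(E_{A|B\cup C})-\phi_C(E_{A|C}).\tag{3}$$

With $E=E_{A|D}$, the right side is

$$\{\phi_{B\cup C}(E)-\phi_C(E)\}+\{\phi_{B\cup C}(E_{A|B\cup C})-\phi_{B\cup C}(E)\}-\{\phi_C(E_{A|C})-\phi_C(E)\}.\tag{4}$$

We use two facts about an $n'\times d'$ standard normal matrix $\mathbb G$. First, its norm exceeds $\sqrt{n'}+\sqrt{d'}+x$ with probability at most $e^{-x^2/2}$. For $n'\ge d'$, the same bound holds for $\sigma_{\min}<\sqrt{n'}-\sqrt{d'}-x$ [5]. Second, $1/\{z^\top(\mathbb G^\top\mathbb G)^{-1}z\}\sim\chi^2_{n'-d'+1}$ for a unit vector $z$. A $1/4$-net therefore gives

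$$E\sigma_{\min}^{-2j}\le9^{d'}\{2/(n'-d'+1-2j)\}^j.$$

Hence, if $d'\le d$ and $n-d\le n'\le n$, then in every $L^j$ norm with $j\lesssim d+m$,

$$\max_i|\sigma_i-\sqrt n|\lesssim\sqrt{d+m},\qquad \sqrt n/\sigma_{\min}\lesssim1.\tag{5}$$

Consider the last brace of (4). In partial canonical coordinates,

$$E_{A|C}=E\cos\Phi+\Xi\sin\Phi,\qquad \Phi=\operatorname{diag}(\arcsin\rho_j),$$

where $E$ and $\Xi$ are standard normal and $E,\Xi,\mathbb Z_C$ are independent. By (1), $\|\Phi\|_F^2\lesssim F(A;D\setminus C\mid C)$.

The path $E_\tau=E\cos(\tau\Phi)+\Xi\sin(\tau\Phi)$, $0\le\tau\le1$, has derivative $E_\tau'\Phi$. Here $E'_\tau$ is standard normal and independent of $(E_\tau,\mathbb Z_C)$. The function $\phi_C$ is smooth along the path, because $(\mathrm{Id}-P_C)(E,\Xi)$ has full column rank almost surely. With $\mathbb G=(\mathrm{Id}-P_C)E$,

$$\nabla\phi_C(E)=2P_CE+2\mathbb G\{\mathrm{Id}-n(\mathbb G^\top\mathbb G)^{-1}\}.$$

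By the first fact and (5), its operator norm is $\lesssim\sqrt{d+m}$ in $L^m$. Integrating along the path and conditioning on $(E_\tau,\mathbb Z_C)$ bounds the last brace in $L^m$ by a multiple of $\sqrt{m(d+m)}\,\|\Phi\|_F$. The middle brace is handled identically, and its value of $F$ is smaller by the chain rule. Both braces have mean zero.

For the first brace, condition on $\mathbb Z_{B\cup C}$ and rotate $\mathbb R^n$. The brace becomes $n\log\det V_+-n\log\det V$, where $V=\mathbb G^\top\mathbb G$ and $V_+=V+\mathbb H^\top\mathbb H$. Now $\mathbb G$ and $\mathbb H$ are independent standard normal matrices with $n-|B|-|C|$ and $|B|$ rows, and $\|\mathbb H\|_F^2=\chi_D+|A||B|$. Let $\Psi$ be this brace minus $\|\mathbb H\|_F^2$. Then

$$\nabla_{\mathbb H}\Psi=2\mathbb H(nV_+^{-1}-\mathrm{Id}),\qquad\nabla_{\mathbb G}\Psi=-2n\mathbb GV^{-1}\mathbb H^\top\mathbb HV_+^{-1}.$$

By (5) and Hölder's inequality, $\|\nabla\Psi\|_F\lesssim(\sqrt{|A||B|}+\sqrt m)\sqrt{(d+m)/n}$ in $L^m$. Rotating to an independent copy as above bounds $\|\Psi-E\Psi\|_m$ by a multiple of $\sqrt m$ times this quantity. Since $W-\chi_D$ has mean zero, it equals $\Psi-E\Psi$ plus the last two terms of (4). ∎

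**Lemma 2.** *(1) If $\xi$ is standard normal, $0\preceq Q\prec\mathrm{Id}$ and $Q_0\succeq0$, then*

$$2\log E\exp\big[\tfrac12\{\xi^\top(Q-Q_0)\xi-\operatorname{tr}(Q-Q_0)\}\big]\le\operatorname{tr}g(Q)+\tfrac12\operatorname{tr}Q_0^2.$$

*(2) For any triple and $0<\eta<1$, $P\{\iota\le(1-\eta)nF\}\le\exp(-\eta^2nF/8)$.*

*Proof.* Since $(\mathrm{Id}-Q)^{-1}\succeq\mathrm{Id}$, we have $\det(\mathrm{Id}-Q+Q_0)\ge\det(\mathrm{Id}-Q)\det(\mathrm{Id}+Q_0)$. Part (1) follows from this and $x-\log(1+x)\le x^2/2$.

In canonical coordinates, $\iota-nF=\sum_{i,j}\rho_j(\xi_{ij}^2-\xi_{ij}'^2)$ with independent standard normal variables. For $0<u<1$,

$$Ee^{-u(\iota-nF)/2}=\prod_j(1-u^2\rho_j^2)^{-n/2}\le e^{u^2nF/2}.$$

Markov's inequality with $u=\eta/2$ gives part (2). ∎

We now show that $(M,N)$ beats every competitor $(S,T)$. All the bounds below hold simultaneously over competitors with probability tending to one, uniformly in $\Sigma$.

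**The 1st step: decomposition.** Put $I=M\cap S$ and $J=N\cap T$. The missed variables are $K=M\setminus I$ and $H=N\setminus J$. The false ones are $K'=S\setminus I$ and $H'=T\setminus J$. Their sizes $k,l,k',l'$ sum to $w$. Write $\Delta_x=\Delta_x(K)$ and $\Delta_y=\Delta_y(H)$, and define

$$\begin{aligned}
\iota_x&=\iota(K;Y\mid K^c),& U_x&=\iota(K^c\setminus I;Y\mid I)-\iota(K';T\mid I),\\
W_x&=W(K;N\mid I),& W_x'&=W(K';T\mid I).
\end{aligned}$$

The response versions are defined symmetrically. The conditional independences defining $M$ and $N$ give $\iota(K;N\mid I)=\iota(I^c;Y\mid I)$. By the chain rule,

$$\begin{aligned}G(M,N)-G(S,T)={}&\alpha(\iota_x+U_x+W_x-W_x')+\beta(\iota_y+U_y+W_y-W_y')\\&-\pi(k,l)+\pi(k',l').\end{aligned}\tag{6}$$

The variable $e^{-U_x/2}$ is the product over observations of

$$\frac{\mathsf p(X_{K^c\setminus S}\mid X_S)\,\mathsf p(Y_{T^c}\mid Y_T,X_I)}{\mathsf p(X_{K^c\setminus S},Y_{T^c}\mid X_S,Y_T)}.$$

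The numerator is a probability density in $(X_{K^c\setminus S},Y_{T^c})$. Therefore

$$E(e^{-U_x/2}\mid\mathbb Z_{S\cup T})=E(e^{-U_y/2}\mid\mathbb Z_{S\cup T})=1.\tag{7}$$

**The 2nd step: common bounds.** Put

$$\omega=\alpha^2(k+k')t+\beta^2(l+l')s+wL,$$

and write $\mathrm{neg}$ for a term that is uniformly $o(\omega+n\alpha\Delta_x+n\beta\Delta_y)$.

We apply Lemma 1 a bounded number of times per competitor, with $d=s+t$ and $m=2wL$. There are at most $e^{wL}$ competitors at distance $w$. A variable exceeds $e$ times its $L^m$ norm with probability at most $e^{-2wL}$, so all these moment bounds become simultaneous bounds.

In each application carrying a weight at most $\alpha$, we will have $|A||B|\le(k+k')t$ and

$$F(A;D\setminus C\mid C)\le F(I^c;Y\mid I)\le\kappa\Delta_x.$$

With $\zeta^2=\kappa(s+t)L/n\to0$, the weighted error is at most a multiple of

$$\zeta\alpha\sqrt{wL}\,\{\sqrt{n\Delta_x}+\sqrt{(k+k')t}+\sqrt{wL}\}=\mathrm{neg}.\tag{8}$$

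The same holds on the response side.

By (R1) and (A2), $a/\log s\to\infty$ and $b/\log t\to\infty$. Lemma 2(2) and a union bound over $K$ and $H$ give

$$\iota_x\ge(1-o(1))n\Delta_x,\qquad\iota_y\ge(1-o(1))n\Delta_y.\tag{9}$$

The variable $\chi_{I\cup N}(K;N\mid I)$ depends on the competitor only through $K$. It is a centered chi-square with at most $kt$ degrees of freedom, and $P(\chi_\nu^2-\nu\le-2\sqrt{\nu x})\le e^{-x}$. A union bound over $K$ gives, for all $0\le\alpha_1\le\alpha$,

$$-\alpha_1W_x\le2\alpha_1k\sqrt{t\{\log(es/k)+\sqrt L\}}+\mathrm{neg}.\tag{10}$$

The first term is zero when $k=0$. A symmetric bound holds for $W_y$.

Finally, at most $\mathsf N=\binom sk\binom tl\binom p{k'}\binom q{l'}$ competitors have given sizes. Suppose a variable $\Psi$ attached to each competitor satisfies $2\log Ee^{\Psi/2}\le\psi$. Then simultaneously

$$\Psi\le\psi+2\log\mathsf N+2w\sqrt L,\tag{11}$$

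because the sum of $e^{-w\sqrt L}$ over nonzero $(k,l,k',l')$ tends to zero.

**The 3rd step: pairs that are not close.** Here $\log\{\max(s,t)/w\}\le o(L)$. Indeed, either $w\ge\max(s,t)/L$, or $\min(s,t)\log(st)\le L^2$ and then $\log(st)=o(L)$ by (A2). Using $j\log(ew/j)\le w$ for $j\le w$, we obtain

$$k\log(es/k)+l\log(et/l)=o(wL),\qquad\log\mathsf N\le k'\log(p/s)+l'\log(q/t)+o(wL).$$

In particular, (10) gives $\alpha W_x+\beta W_y\ge\mathrm{neg}$.

Since $W'_x=W(K';J\mid I)+W(H';K'\mid I\cup J)$, the bound (8) gives $\alpha W_x'+\beta W_y'=\chi'+\mathrm{neg}$, where

$$\chi'=\alpha\chi_{I\cup J}(K';J\mid I)+\alpha\chi_D(H';K'\mid I\cup J)+\beta\chi_D(H';S\mid J)\tag{12}$$

and $D=S\cup J$. Given $\mathbb Z_D$, the last two terms form a centered quadratic form in $E_{H'|D}$. Its nonzero eigenvalues are $\alpha+\beta$ and $\beta$, with multiplicities $k'l'$ and $|I|l'$. The first term is $\mathbb Z_D$-measurable and is $\alpha$ times a centered $\chi^2_{k'|J|}$. Thus $2\log Ee^{\chi'/2}\le\Gamma(k',l')$, where

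$$\Gamma(k,l)=k(t-l)g(\alpha)+(s-k)l\,g(\beta)+kl\,g(\alpha+\beta).\tag{13}$$

The variable $\chi'$ is $\mathbb Z_{S\cup T}$-measurable and $\alpha+\beta<1$. By (7) and the conditional Hölder inequality, the same exponential bound holds for $\chi'-\alpha U_x-\beta U_y$. Put $\Lambda(k,l)=k\log(p/s)+l\log(q/t)$. Then (11) gives

$$\chi'-\alpha U_x-\beta U_y\le\Gamma(k',l')+2\Lambda(k',l')+o(wL)\le\alpha k'a+\beta l'b+o(wL).$$

For the last inequality, note that $\alpha ka+\beta lb-\Gamma(k,l)-2\Lambda(k,l)$ is affine in each of $k$ and $l$. By (R2) it is nonnegative at the four corners of $[0,s]\times[0,t]$, and hence on the whole rectangle.

Insert these bounds and (9) into (6), and use $n\Delta_x\ge(1+2\epsilon)ka$ and $n\Delta_y\ge(1+2\epsilon)lb$. We get

$$G(M,N)-G(S,T)\ge(\epsilon-o(1))\{\alpha(k+k')a+\beta(l+l')b\}-o(\omega).$$

By (R2), (A1) and $g(x)\ge x^2/2$, we have $\alpha a\gtrsim t\alpha^2+L$ and $\beta b\gtrsim s\beta^2+L$. So the brace is $\gtrsim\omega$, and the difference is positive.

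**The 4th step: close pairs.** Now $\min(s,t)/L\to\infty$ by (A2). Hence $\alpha,\beta\to0$ and $\omega\asymp wL$. By (7) and (11), $\alpha U_x+\beta U_y\ge-o(wL)$.

The number of choices of $(K,H)$ is no longer negligible, so we bound the true and false sides jointly. Put

$$\alpha_0=2\sqrt{(\log s)/t}\le\alpha,\qquad\beta_0=2\sqrt{(\log t)/s}\le\beta.$$

Define $\chi'$ by (12), now with $D=X\cup J$. Define $\chi^0$ in the same way with $(K,H,M,\alpha_0,\beta_0)$ replacing $(K',H',S,\alpha,\beta)$. The bound (8) applies to each term.

Given $\mathbb Z_D$, the terms with subscript $D$ are quadratic forms in $E_{H\cup H'|D}$. Given $\mathbb Z_{I\cup J}$, the remaining terms are quadratic forms in $E_{K\cup K'|I\cup J}$. Apply Lemma 2(1) to these two groups in turn. Since $g(x)\sim x^2/2$ at zero,

$$\begin{aligned}2\log Ee^{(\chi'-\chi^0)/2}\le\tfrac{1+o(1)}2\{&\alpha^2k't+\beta^2l's+2\alpha\beta k'l'\\&+\alpha_0^2kt+\beta_0^2ls+2\alpha_0\beta_0kl\}.\end{aligned}$$

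Both $kl$ and $k'l'$ are at most $w\sqrt{w\min(s,t)}\le w\sqrt{st/L}$. The two mixed terms are therefore $o(wL)$. By (11),

$$\alpha W_x'+\beta W_y'-\alpha_0W_x-\beta_0W_y\le4(k'\log p+l'\log q+k\log s+l\log t)+\mathrm{neg}.$$

Add (10) with $\alpha_1=\alpha-\alpha_0$, and its response version. As $2\alpha_0\sqrt{t\log s}=4\log s$, this yields

$$\begin{aligned}\alpha(W_x'-W_x)+\beta(W_y'-W_y)\le{}&4(k'\log p+l'\log q)\\&+2\alpha k\sqrt{t\log s}+2\beta l\sqrt{s\log t}+\mathrm{neg}.\end{aligned}$$

By (R1), $\alpha a\ge4\log p+2\alpha\sqrt{t\log s}$, and similarly for $\beta b$. Hence (6) and (9) give

$$G(M,N)-G(S,T)\ge(4\epsilon-o(1))\{(k+k')\log p+(l+l')\log q\}>0.\qquad∎$$

### Appendix C. Proof of Theorem 2

Decreasing $\epsilon$ shrinks the parameter space, so we may take $\epsilon$ small. Put $\theta=1-\epsilon/2$ and $f(x)=x-\log(1+x)$. For $x\ge0$ we will use

$$x\le2f(x)+1,\qquad x^2\le2(1+x)f(x).$$

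It suffices to argue along subsequences. The first three steps treat failure of (R2), and the fourth treats failure of (R1).

**The 1st step: a least favorable allocation.** With $\Gamma$ and $\Lambda$ as in Appendix B, define for real $(k,l)\in[0,s]\times[0,t]$

$$\mathcal V(k,l)=\sup\{\alpha ka+\beta lb-\Gamma(k,l):\ \alpha,\beta\ge0,\ \alpha+\beta<1\}.$$

For fixed $\beta$, the objective is $k$ times a function of $\alpha$ that vanishes at zero, plus a term free of $k$ and $\alpha$. Thus $\mathcal V$ is nondecreasing in $k$, and likewise in $l$.

Let $h(k,l)=\alpha ka+\beta lb-\Gamma(k,l)-2\Lambda(k,l)$. The functions $h(s,0)$, $h(0,t)$ and $h(s,t)$ are concave in $(\alpha,\beta)$ and are never all positive. By the separation theorem, there are $x_1,x_2,x_3\ge0$, not all zero, such that

$$x_1h(s,0)+x_2h(0,t)+x_3h(s,t)\le0\quad\text{for all }(\alpha,\beta).$$

Normalize so that $\max(x_1+x_3,x_2+x_3)=1$. Set $k_*=s(x_1+x_3)$ and $l_*=t(x_2+x_3)$, so that $k_*l_*\ge x_3st$. We have

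$$h(k,l)=\frac ks\,h(s,0)+\frac lt\,h(0,t)-kl\{g(\alpha+\beta)-g(\alpha)-g(\beta)\},$$

and the brace is nonnegative. It follows that $h(k_*,l_*)\le0$ for all $(\alpha,\beta)$, that is, $\mathcal V(k_*,l_*)\le2\Lambda(k_*,l_*)$. Also $\max(k_*,l_*)\ge\min(s,t)$.

Fix a small $\eta>0$. Put $k=\lfloor(1-\eta)k_*\rfloor$ if $k_*\ge\eta l_*$, and $k=0$ otherwise. Define $l$ symmetrically. By monotonicity and (A1),

$$\mathcal V:=\mathcal V(k,l)\le2(1+O(\eta))\Lambda,\qquad\Lambda:=\Lambda(k,l)\to\infty.\tag{14}$$

By (A2), each nonzero number among $k,l,s-k,t-l$ is $\gg\log(st)$.

If $k,l>0$, the supremum defining $\mathcal V$ is attained. At a maximizer put $u=g'(\alpha)$, $v=g'(\beta)$ and $z=g'(\alpha+\beta)$. The first-order conditions, complementary slackness and the identity $f(g'(x))=xg'(x)-g(x)$ give

$$(t-l)u+lz\ge a,\qquad(s-k)v+kz\ge b,\tag{15}$$

$$k(t-l)f(u)+(s-k)l\,f(v)+kl\,f(z)=\mathcal V.\tag{16}$$

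If $l=0$, take $u=a/t$ and $v=z=0$. Then (16) and the first part of (15) hold, and the second part is not needed. The case $k=0$ is symmetric.

**The 2nd step: a prior.** Fix one anchor predictor $x_0$ and a set $I$ of $s-k-1$ other predictors. Fix one anchor response $y_0$ and a set $J$ of $t-l-1$ other responses. Draw sets $K$ and $H$ of sizes $k$ and $l$ uniformly from the remaining labels.

Rotate $X_I$ orthogonally into $(\bar X,X_{I^\circ})$, where $\bar X=|I|^{-1/2}\sum_{j\in I}X_j$. Rotate $Y_J$ into $(\bar Y,Y_{J^\circ})$ in the same way. Let the non-anchor predictors be independent standard normal. Generate the non-anchor responses as $\widetilde B^\top X$ plus standard normal noise. The entries of $\widetilde B$ are independent centered normal variables with variances

$$\theta u/n\ \text{ on }K\times J^\circ,\qquad\theta v/n\ \text{ on }I^\circ\times H,\qquad\theta z/n\ \text{ on }K\times H,$$

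and zero elsewhere. Finally, let $X_{x_0}$ and $Y_{y_0}$ be $R\bar Y$ and $R\bar X$, each plus independent standard normal noise. Here $R$ is chosen so that $n\log\{1+R^2/(s+t)\}\ge sa+tb$.

We claim that, with prior probability tending to one, this normal law lies in $\Theta((1-\epsilon)a,(1-\epsilon)b)$ and has true models $\{x_0\}\cup I\cup K$ and $\{y_0\}\cup J\cup H$. Every variable outside these sets is independent of all the others. So it suffices to check the signals, and then $\kappa(\Sigma)=1$.

The pairs $(X_{x_0},\bar Y)$ and $(\bar X,Y_{y_0})$ are independent of each other and of the remaining rotated variables. Deleting an anchor loses $\log(1+R^2)$. Deleting a member of $I$ or $J$ loses at least $\log\{1+R^2/(s+t)\}$ through the opposite anchor. Since $\Delta_x$ and $\Delta_y$ increase with the deleted set, only subsets $K_1\subset K$ and $H_1\subset H$ remain to be checked.

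For these, let $\widetilde B_{K_1\cdot}$ and $\widetilde B_{\cdot H_1}$ denote rows and columns, and discard the two independent pairs. Then $\operatorname{cov}(X\mid Y_{H_1^c})\succeq(1+\|\widetilde B\|^2)^{-1}\mathrm{Id}$. The determinant formula (1) and $\log(1+x)\ge x/(1+x)$ give

$$\Delta_x(K_1)\ge\frac{\|\widetilde B_{K_1\cdot}\|_F^2}{1+\|\widetilde B\|^2},\qquad\Delta_y(H_1)\ge\frac{\|\widetilde B_{\cdot H_1}\|_F^2}{(1+\|\widetilde B\|^2)^2}.\tag{17}$$

A nonempty $d_1\times d_2$ block with entry variance $x/n$ has squared norm $O_p((d_1+d_2)x/n)$. Moreover $(d_1+d_2)x\le4d_1d_2f(x)+d_1+d_2$. By (14), (16) and (A3),

$$\|\widetilde B\|^2=O_p((s+t)L/n)=o_p(1).$$

All nonzero block sides are $\gg\log(st)$. Hence chi-square concentration and (15) show that every row in $K$ has squared norm at least $(\theta-o_p(1))a/n$. Likewise every column in $H$ has squared norm at least $(\theta-o_p(1))b/n$. With (17), this proves the claim.

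**The 3rd step: the likelihood ratio.** Let $Q_{K,H}$ be the law of the data with $\widetilde B$ integrated out. Let $Q_0$ be the law with $\widetilde B=0$. The anchors have the same conditional law under both.

Given the non-anchor predictors, the rotated non-anchor response columns are independent normal vectors. Under $Q_{K,H}$,

$$\log\frac{dQ_{K,H}}{dQ_0}=\frac12\sum_i\{h_i\xi_i^2-\log(1+h_i)\},$$

where the $\xi_i$ are independent standard normal and the $1+h_i$ are the eigenvalues of the column covariances.

The sample covariance of $(X_K,X_{I^\circ})$ has norm $1+o_p(1)$. So with probability tending to one, the nonzero $h_i$ are at most $1-\epsilon/3$ times $u$, $v$ and $z$, with multiplicities at most $k(t-l)$, $(s-k)l$ and $kl$. By convexity of $f$, (14) and (16), the conditional mean $\frac12\sum f(h_i)$ is at most $(1-\epsilon/4)\Lambda$ for small $\eta$.

The sizes of the nonempty blocks diverge, so (16) also gives $\max h_i=o(\Lambda)$. The conditional variance is therefore

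$$\tfrac12\sum h_i^2\le(1+\max h_i)\mathcal V=o(\Lambda^2).$$

Thus the log likelihood ratio exceeds $(1-\epsilon/5)\Lambda$ with probability $o(1)$.

There are $\binom{p-s+k}k\binom{q-t+l}l\ge e^{\Lambda}$ choices of $(K,H)$, and the events that a selector returns each of them are disjoint. Changing measure to $Q_0$ bounds the average success probability by $o(1)+e^{-\epsilon\Lambda/5}$. This tends to zero.

**The 4th step: failure of (R1).** By symmetry, suppose $a<2\sqrt t(\sqrt{\log p}+\sqrt{\log s})$.

If $\log s=o(L)$, then eventually $\theta a<2\sqrt{t\log(p/s)}$. Since $tg(\alpha)+2\log(p/s)\ge2\alpha\sqrt{t\log(p/s)}$, the pair $(\theta a,b)$ violates (R2). The preceding steps, with $\epsilon/2$ in place of $\epsilon$, finish this case.

We may therefore assume $\log s\gtrsim L$, so that $t/L\to\infty$ by (A2). Put

$$\varrho=\theta(\sqrt{\log p}+\sqrt{\log s}),\qquad\tau=\frac{2\varrho}{n\sqrt t}.$$

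For small $\epsilon$ we have $0\le\varrho-\sqrt{\log p}\le\theta\sqrt{\log s}$.

Use the construction of the 2nd step without $y_0$, $I$ or $H$, and with $|J|=t$. Put each non-anchor predictor in $K$ independently with probability $s/(2p)$. Give the entries on $K\times J^\circ$ variance $\tau$. With probability tending to one, $|K|<s$, $\|\widetilde B\|=o(1)$, and all rows in $K$ have squared norm $(2+o(1))\varrho\sqrt t/n$. As before, the law is then in the parameter space. The posterior mode maximizes the probability of recovering $K$, so it suffices to show that the mode fails.

Let $t'=t-1$, $\Omega=(\mathrm{Id}+\tau\mathbb Z_K\mathbb Z_K^\top)^{-1}$ and $\mathbb G=\Omega^{1/2}\mathbb Z_{J^\circ}$. The matrix $\mathbb G$ is standard normal and independent of the non-anchor predictors. For the data column $\mathbf x_j$ of a predictor $j\notin K\cup\{x_0\}$, put

$$v_j=\mathbf x_j^\top\Omega\mathbf x_j,\qquad u_j=\tau v_j,\qquad T_j=\|\mathbb G^\top\Omega^{1/2}\mathbf x_j\|^2/v_j.$$

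By the rank-one inversion formula, the log posterior odds of $K\cup\{j\}$ against $K$ are

$$\frac{u_j(T_j-t')}{2(1+u_j)}-\frac{t'}2\Big\{\log(1+u_j)-\frac{u_j}{1+u_j}\Big\}-\log(p/s)+O(1).\tag{18}$$

We have $\Omega\preceq\mathrm{Id}$, with equality on a subspace of codimension at most $s$. Hence $\max_j|v_j-\operatorname{tr}\Omega|=O_p(\sqrt{nL})$, and uniformly $u_j=(2+o_p(1))\varrho/\sqrt t=o_p(1)$. The eigenvalues $h_1,\dots,h_{t'}$ of $\mathbb G^\top\Omega\mathbb G/n$ are uniformly $1+o_p(1)$, and $n\sum h_i=t'\operatorname{tr}\Omega+O_p(\sqrt{nt})$. Since $t=o(n)$, it follows that uniformly in $j$,

$$\frac{v_j}n(T_j-t')=\sum_{i\le t'}h_i(\xi_{ij}^2-1)+o_p(\sqrt{tL}).$$

Here the $\xi_{ij}$ are independent standard normal given $(K,\mathbb Z_K,\mathbb G)$.

For fixed $x$, the conditional log moment generating function of the sum at $x\sqrt{(\log p)/t}$ is $(x^2+o_p(1))\log p$. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], the sum divided by $\sqrt{t\log p}$ obeys a large deviation principle with speed $\log p$ and rate function $y^2/4$. So the sum exceeds $2(1-\eta)\sqrt{t\log p}$ with conditional probability $p^{-(1-\eta)^2+o_p(1)}$.

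There are $(1-o(1))p$ conditionally independent trials, so some $j$ does so with probability tending to one. For this $j$, (18) is at least

$$2(1-\eta)\varrho\sqrt{\log p}-\varrho^2-\log(p/s)-o_p(L)\ge(1-\theta^2)\log s-O(\eta L)-o_p(L).$$

This is positive for small $\eta$, so the posterior mode is not $K$. ∎

### Appendix D. Proof of Theorem 3

Use the competitor notation of Appendix B. Let $\mathsf r(A\mid C)=\phi_C(E_{A|C})-n|A|$. This is twice the excess of the maximized over the true log likelihood in the regression of $A$ on $C$. It is nonnegative and obeys the chain rule. By (3), $n\widehat F(S;T)-\iota(S;T)=\mathsf r(S\cup T)-\mathsf r(S)-\mathsf r(T)$. Therefore

$$n\widehat F(M;N)-n\widehat F(S;T)\ge\iota(X;Y)-\iota(S;T)-\mathsf r(K'\cup H'\mid I\cup J)-\mathsf r(K\mid I)-\mathsf r(H\mid J).$$

For one variable and $j$ regressors, $\mathsf r$ is conditionally distributed as $\chi_j^2+V-n-n\log(V/n)$, with an independent $V\sim\chi^2_{n-j}$. For fixed $0<\gamma<1$ and $j=o(n)$, integration and Stirling's formula give

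$$Ee^{\gamma\mathsf r/2}=(1-\gamma)^{-(1-\gamma)n/2}\Big(\frac n{2e}\Big)^{\gamma n/2}\frac{\boldsymbol\Gamma(\{(1-\gamma)n-j\}/2)}{\boldsymbol\Gamma((n-j)/2)}\le e^{O(j+1)},$$

where $\boldsymbol\Gamma$ is the gamma function. By successive conditioning, $Ee^{\gamma\mathsf r(A|C)/2}\le e^{O(|A|(s+t))}$ for each term above. A union bound over $K$ and $H$ gives $\mathsf r(K\mid I)+\mathsf r(H\mid J)=o(wL)$.

Suppose $\Delta_x\ge\Delta_y$; the other case is symmetric. Write $\iota(X;Y)-\iota(S;T)=\iota_x+U$, where $U=\iota(K^c;Y)-\iota(S;T)$. The proof of (7), with $I$ replaced by $\emptyset$, gives $E(e^{-U/2}\mid\mathbb Z_{S\cup T})=1$. Take $\gamma=1/(1+\epsilon/2)$. Jensen's inequality and (11) yield

$$\mathsf r(K'\cup H'\mid I\cup J)-U\le(2+\epsilon)(k'\log p+l'\log q)+o(wL).$$

The signal assumption implies $n\max(\Delta_x,\Delta_y)\ge2(1+2\epsilon)(k\log p+l\log q)$. Also (9) holds, because $n\min(\delta_x,\delta_y)\gtrsim L\gg s+t$. After including the penalties, the true model exceeds every competitor by at least

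$$\epsilon\{(k+k')\log p+(l+l')\log q\}-o(wL)>0.\qquad∎$$

### Appendix E. Proof of Theorem 4

Split the sample into halves. Apply the singular value bounds of [5] and a union bound to the first half. For some $\eta_n\to0$, with probability tending to one,

$$(1-\eta_n)\Sigma_A\prec\widehat\Sigma_A\prec(1+\eta_n)\Sigma_A\quad\text{whenever }1\le|A|\le2(s+t).$$

Fix a countable dense subset of the parameter class, and let $\widetilde\Sigma$ be its first member satisfying these inequalities in place of $\Sigma$.

Let $A$ be the union of the true models of $\Sigma$ and $\widetilde\Sigma$. Restriction to $A$ preserves the nonzero canonical pairs of both matrices. After whitening the two blocks by $\Sigma$, their normalized cross-covariances on $A$ differ by $O(\eta_n)$ in operator norm. All their nonzero singular values are at least $\lambda_*$. Their ranks therefore agree, and by Wedin's theorem [13] the sines of the angles between their singular subspaces are $O(\eta_n/\lambda_*)$.

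Let $Y^*=\widetilde{\mathbb V}^\top Y$, where $\widetilde{\mathbb V}$ holds the response loadings of $\widetilde\Sigma$. All canonical correlations between $Y^*$ and $\mathbb V^\top Y$ are $1-o(1)$. Hence

$$B_0\widetilde{\mathbb V}\operatorname{cov}(Y^*)^{-1}\widetilde{\mathbb V}^\top B_0^\top\succeq(1-o(1))\,\mathbb U\mathbb D^2\mathbb U^\top.$$

By (2), the regression of $Y^*$ on $X$ has true model $M$ and predictor signal at least $(1-o(1))\gamma_x$.

Condition on the first half, let $n_2$ be the size of the second, and put $\psi=L+\sqrt{rL}$. Use the decomposition of Appendix B with $N=T$ equal to all coordinates of $Y^*$. Chi-square tail bounds, (7), (11), and (8) with $\alpha=1$ and $r$ in place of $t$ give

$$U_x+W_x-W_x'\ge-c_3w\psi-o(n_2\Delta_x)$$

simultaneously over $S$, for an absolute constant $c_3$. If $c_1$ is large, Lemma 2(2) gives $\iota_x\ge n_2\Delta_x/2$ for all $K$.

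Now maximize $n_2\widetilde F(S;Y^*)-2c_3|S|\psi$ over $|S|\le s$. The value at $M$ exceeds the value at any other $S$ by at least

$$(1/2-o(1))n_2\Delta_x-3c_3k\psi+c_3k'\psi,$$

which is positive for large $c_1$. Exchanging $X$ and $Y$ recovers $N$. ∎
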